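# Recognizing Rigid Tensegrity Graphs in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensegrity graph has its edges labelled as rods, cables and struts. It is rigid in ℝ^d if some placement of its vertices gives an infinitesimally rigid framework. We show that for every fixed d ≥ 3, recognizing these graphs is ∃ℝ-complete, i.e., as hard as solving arbitrary systems of polynomial inequalities over the reals. Hence the problem is NP-hard, and there is no good characterization unless NP = coNP. This remains true for graphs with only rods and cables, and when d = 3 for graphs with only cables and struts. We deduce that the number of new cables needed to make a graph rigid is hard to approximate, and that integer placements can require exponentially many bits.

Highly connected graphs behave differently. For d ≥ 3, every 11(d+2)²-connected graph with more than d(d+1) cables and more than d(d+1) struts is rigid in ℝ^d. A graph of cables and struts whose connectivity is large enough in terms of d is rigid unless its cables or its struts form one of finitely many blockers.

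## 1 Introduction

The *tensegrity graph recognition problem* starts from a graph with each edge labelled as a rod, a cable or a strut. A rod keeps its length, a cable cannot get longer and a strut cannot get shorter. We must decide whether the vertices can be placed in ℝ^d so the resulting framework is infinitesimally rigid. If so the graph is called *rigid* (or weakly rigid) in ℝ^d. For example label the four edges at one vertex of K₅ as struts and the other six as cables. Placing that vertex inside the tetrahedron formed by the others shows the graph is rigid in ℝ³. If one strut is changed to a cable no placement works.

Our starting point is the work of Gabow and Jordán [6] on reinforcing a square grid with cables. It rests on the theorem of Baglivo and Graver [2] that a grid braced by rods and cables is rigid exactly when an associated digraph is strongly connected. Once statics has been replaced by graph theory in this way, [6] determines the optimum reinforcement by a min-max formula with a list of exceptions, called blockers. To carry out such a program beyond grids, the first thing needed is a combinatorial test for the rigidity of a tensegrity graph.

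Recski and Shai [17] give such a test on the line. Jordán, Recski and Szabadka [11] determine which graphs have *some* rigid labelling by cables and struts in the plane. They also ask whether every 3-connected redundantly rigid graph with enough cables and enough struts is rigid there. Clay, Jordán and Tóth [3] list the characterization of rigid tensegrity graphs as an open problem in every dimension above 1. A different problem, deciding whether *every* generic placement is rigid, is known to be hard even on the line [9]. There are also ∃ℝ-hardness results for linkages, e.g. [1], but these use edge lengths supplied in the input. Our input contains no lengths or coordinates. If it has only rods, the problem is solved in every dimension by computing the rank of one matrix at a random placement.

Our main result (Theorem 4.2) is that the recognition problem is ∃ℝ-complete for every fixed d ≥ 3. So in these dimensions no list of efficiently checkable obstructions exists unless NP = coNP. Even rigidity itself has no short certificate unless NP = ∃ℝ. The theorem puts tensegrity graphs alongside Mnëv's order types [15] as combinatorial objects that can encode any system of polynomial inequalities. Our reduction differs from his in that it computes with stresses. It glues copies of K_{d+2} along edges. When d ≥ 3 such copies can be closed into rings without creating new stresses. (Rings of this kind are used in [10] for another purpose.) This fails in the plane, and our theorem does not cover d = 2.

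The theorem holds for rods and cables alone, the members used in [6]. It implies the analog of their reinforcement problem is hard to approximate for d ≥ 3.

We also show the difficulty disappears at high connectivity. In each dimension d ≥ 3, an 11(d+2)²-connected graph is rigid as soon as it has more than d(d+1) cables and more than d(d+1) struts (Theorem 6.3). Both bounds are best possible up to constant factors. This is a tensegrity counterpart of Villányi's theorem [21] on rods. It leads to a characterization by finitely many blockers, for sufficiently connected graphs without rods (Theorem 6.4).

Section 2 reviews stresses and puts systems of inequalities into a normal form. Section 3 analyzes graphs built from copies of K_{d+2}. Section 4 proves the hardness theorem and Section 5 gives its variants and consequences. Section 6 treats highly connected graphs. The rest of this section fixes our terminology.

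Fix d ≥ 3. A tensegrity graph T has a simple underlying graph G = (V, E) with n ≥ d+2 vertices. Connectivity means vertex-connectivity. A *realization* is a map p: V → ℝ^d. It is in *general position* if every d+1 of its points are affinely independent. A *motion* of (T, p) is a map p′: V → ℝ^d such that (p_u − p_v)·(p′_u − p′_v) is zero for each rod uv, at most zero for each cable and at least zero for each strut. (T, p) is *infinitesimally rigid* if every motion is trivial, i.e., comes from an infinitesimal isometry of ℝ^d. (G, p) denotes the framework with every edge made a rod. It is infinitesimally rigid exactly when its rigidity matrix has rank dn − d(d+1)/2. The *sign* of a cable is +1 and the sign of a strut is −1.

The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP.

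## 2 Basic notions

### 2.1 Stresses

A *stress* of (G, p) is a function ω: E → ℝ with Σ_u ω_{uv}(p_u − p_v) = 0 at every vertex v. It is *proper* if it is positive on every cable and negative on every strut.

**Lemma 2.1** (Roth and Whiteley [18, Theorem 5.2]) *(T, p) is infinitesimally rigid if and only if (G, p) is infinitesimally rigid and has a proper stress.*

The space of stresses varies continuously wherever the rigidity matrix has maximum rank. Hence the infinitesimally rigid realizations of T form an open set. In particular a rigid graph has one in general position. A nonsingular affine map preserves stresses and infinitesimal rigidity. Negating ω shows that interchanging cables and struts preserves rigidity.

We use two more elementary facts.

(a) Suppose v has degree d and its d edge vectors are linearly independent. Then every stress vanishes on these edges. Also (G, p) is infinitesimally rigid if and only if (G − v, p) is.

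(b) Suppose a complete subgraph K on d+2 vertices is in general position. Up to a scalar there is a unique nonzero μ with Σ μ_v = 0 and Σ μ_v p_v = 0, the sums being over K. No entry of μ is zero. We call μ the *dependence* of K. The function γ_{uv} = μ_u μ_v on the edges of K is a stress. If a vertex o of K has no neighbor outside K, then every stress agrees with a multiple of γ on the edges at o. (The d+1 edge vectors at o satisfy only one linear relation.)

### 2.2 Ratio systems

A *ratio system* has positive real unknowns and constraints of the two forms

x/y + z/w > 1,  x/y + z/w < 1.

The four unknowns in a constraint need not be distinct.

**Lemma 2.2** *Deciding whether a ratio system has a solution is ∃ℝ-hard.*

**Proof:** It is ∃ℝ-complete to decide whether a given list of integer polynomials can be made simultaneously positive ([19], see also [14]). Compute the polynomials by an arithmetic circuit. Write each unknown as a difference of two positive unknowns, and write 1 as (1+1) − 1. Carry such differences through the circuit, using e.g. (a − b)(c − e) = (ac + be) − (ae + bc). We get an equivalent list of inequalities f > g. Here every f and g is computed from positive unknowns and the constant 1, by a circuit of polynomial size with only additions and multiplications.

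For each gate h = a ∘ b introduce positive unknowns h⁻, h⁺ and the constraints

h⁻ < a⁻ ∘ b⁻,  h⁺ > a⁺ ∘ b⁺.

If a is an input then a⁻ and a⁺ both stand for a. Replace each f > g by f⁻ > g⁺. A solution of the new system has h⁻ < h < h⁺ for every gate by induction, so it solves the old one. Conversely a solution of the old system extends to the new one. Simply process the gates in order, choosing h⁻ and h⁺ sufficiently close to their bounds.

Next introduce an unknown u, and replace each unknown x by x/u and the constant 1 by u/u. Every constraint now has one of the forms

x + y > z,  x + y < z,  xw > yz.  (1)

Dividing by z converts the first two into ratio constraints. Replace the third by x/a > y/b and w/b > z/a, for new unknowns a, b. These two inequalities say z/w < a/b < x/y. So they imply xw > yz. Conversely if xw > yz they can be satisfied with a and b so large that x/a, y/b, w/b and z/a are all less than 1.

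Finally replace each of the two inequalities, say ρ > ρ′, by ρ + s/t > 1 and ρ′ + s/t < 1, for new unknowns s, t. These imply ρ > ρ′, and they can be satisfied whenever 1 > ρ > ρ′. □

## 3 Assemblies

### 3.1 Cells

A *cell* is a complete graph on d+2 vertices with the following data. One vertex is the *apex*. Each vertex v has a sign s_v = ±1, and both signs occur. The cell itself has a sign ε = ±1.

A *state* of the cell is a vector λ indexed by its vertices, with Σ λ_v = 0 and each λ_v nonzero of sign s_v. The state puts a *load* ελ_uλ_v on edge uv. The sign of this load is εs_us_v in every state.

An *assembly* is a union of cells, with each edge labelled as a cable or a strut. An edge is *private* if it belongs to only one cell. We require three properties.

(i) The apex of a cell belongs to no other cell.

(ii) The label of a private edge has the sign of its load.

(iii) In each cell either the sign of the apex differs from that of every other vertex, or some private edge avoids the apex.

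A *solution* of an assembly assigns a state to every cell, so that the total load on each edge is nonzero and has the sign of its label. An assembly is *sparse* if its non-apex vertices can be ordered so each has at most d earlier neighbors.

We *complete* a sparse assembly to a tensegrity graph as follows. Put d new *base* vertices at the start of the order and join them pairwise by rods. Then add rods so each later non-apex vertex has exactly d earlier neighbors.

**Lemma 3.1** *A completion T of a sparse assembly is rigid if and only if the assembly has a solution. In every infinitesimally rigid realization of T in general position, suitable multiples of the dependences of the cells form a solution.*

**Proof:** Let Γ be the underlying graph with the apexes deleted. If Γ is in general position, (a) shows it is infinitesimally rigid and has no nonzero stress.

Suppose the assembly has a solution. Put Γ in general position. If a cell has apex o and state λ, place o at

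p_o = −(1/λ_o) Σ_{v≠o} λ_v p_v.  (2)

The neighbors of o are affinely independent, so its edge vectors span ℝ^d. Hence (G, p) is infinitesimally rigid. Equation (2) makes the loads of each cell a stress. The sum of these stresses is proper. So T is rigid by Lemma 2.1.

Conversely let p be in general position and let ω be a proper stress. By (b) we can subtract from ω a multiple cγ of the stress of each cell, so the result vanishes at every apex. The result is a stress of Γ, so it is zero. Thus ω is the sum of these multiples. It remains to show each multiple is the load of a state.

Consider a cell with apex o and dependence μ. On each private edge uv, the number cμ_uμ_v = ω_{uv} has sign εs_us_v. The edges at o are private, so c ≠ 0. Scale μ so c = ±1 and μ_o has sign s_o. The edges at o show μ_v has sign cεs_v for every v ≠ o.

Suppose c = −ε. In the first alternative of (iii) all entries of μ have the same sign, contradicting Σ μ_v = 0. In the second alternative a private edge uv avoiding o gets stress of sign −εs_us_v, again a contradiction. Hence c = ε and μ is a state. □

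### 3.2 Wires

Start with a collection of vertex-disjoint cells, called *main cells*. For an edge e of a main cell let m(e) denote the absolute value of the load that cell puts on e. We show how to impose inequalities between these numbers.

A *link* is a cell with three distinguished non-apex vertices a, b, c, where s_c = −1 and all other vertices have sign +1. Its *entrance* is ac and its *exit* is ab. The loads on these edges have signs −ε and ε respectively. Let their absolute values be α and β. Every state has |λ_c| > λ_b, so α > β.

Conversely any α > β > 0 can be achieved. Take λ_a = δ, λ_b = β/δ and λ_c = −α/δ. The remaining entries must sum to (α − β)/δ − δ, which is positive for small δ > 0.

Let e = uv and f = yz be edges of different main cells, whose loads have opposite signs σ and −σ. To add a *wire from e to f*, take three new vertices w₁, w₂, w₃ and consider the six edges

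uv, uw₁, uw₂, w₂w₃, w₃y, yz.

Any two consecutive edges lie in a triangle. Extend each of these five triangles to a link of sign σ, using d−1 new vertices, with the earlier edge as entrance and the later edge as exit. Give all six edges the label of sign σ.

**Lemma 3.2** *Add any number of wires, using each edge of a main cell at most once, and label the private edges according to (ii). Assume the main cells satisfy (iii). The result is a sparse assembly. A choice of states for the main cells extends to a solution if and only if m(e) > m(f) for every wire from e to f.*

**Proof:** We always choose the edges e, f to avoid the apexes, so (i) holds. The third edges of the five triangles are vw₁, w₁w₂, uw₃, w₂y and w₃z. They are private, so the links satisfy (iii).

To prove sparsity delete the apexes. We remove the other vertices one at a time, each having at most d neighbors when it is removed. First remove the vertices of each link that are not in its triangle. Then for each wire remove w₁, w₂, w₃ in that order. At the time of removal their neighbors are {u, v, w₂}, {u, w₃, y} and {u, y, z} respectively. (Here we use d ≥ 3.) What remains is a disjoint union of copies of K_{d+1}.

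Let α_i, β_i be the absolute loads on the entrance and exit of the ith link of a wire. The labels of the six shared edges require exactly

m(e) > α₁,  β_i > α_{i+1} (1 ≤ i ≤ 4),  β₅ > m(f).

The links can achieve exactly the positive values with α_i > β_i. These inequalities can all be satisfied if and only if m(e) > m(f). Private edges impose no condition. □

## 4 Hardness theorem

We convert a ratio system into a sparse assembly. There are two kinds of main cells. Each has four non-apex vertices named 1, 2, 3, 4, and only edges between these vertices get wires.

A *value cell* has an apex of sign −1 and all other vertices of sign +1. Thus the six edges on 1, 2, 3, 4 have loads of sign ε. The *value* of a state is P = λ₁λ₂λ₃λ₄. The three *sockets* of the cell are the pairs {12, 34}, {13, 24}, {14, 23}. Clearly

m(12)m(34) = m(13)m(24) = m(14)m(23) = P.  (3)

Conversely any six positive numbers satisfying (3) come from a state. Take λ₁² = m(12)m(13)/m(23) and λ_j = m(1j)/λ₁ for j = 2, 3, 4. Choose any further non-apex entries to be positive, and let the apex make the sum zero. Hence once P is fixed, it can be factored arbitrarily and independently at the three sockets.

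A *sum cell* has ε = +1 and one of two types. In type "<" vertex 3 has sign −1 and all other vertices have sign +1. In type ">" vertices 1 and 2 have sign +1 and all others have sign −1. Define

r = |λ₁/λ₃| = m(12)/m(23),  r′ = |λ₂/λ₃| = m(24)/m(34).

Since Σ λ_v = 0, the states of type "<" give exactly the positive pairs with r + r′ < 1. The states of type ">" give exactly those with r + r′ > 1. In both types the loads on 12 and 23 have opposite signs, as do the loads on 24 and 34. Edge 13 will be private. So both kinds of main cell satisfy (iii).

The assembly is constructed in two steps.

*Step 1.* Suppose an unknown x occurs N times in the system. Take value cells K₁, …, K_{4N} with alternating signs. For each i < 4N add two wires, from the two edges of the second socket of K_i to the two edges of the first socket of K_{i+1}. Call the first 2N cells *upper* cells of x and the others *lower* cells. There are N upper cells and N lower cells of each sign. Their third sockets are still free.

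*Step 2.* For each constraint x/y + z/w > 1 take a sum cell of type ">". Let g and g′ be its edges 12 and 23. Choose a lower cell K of x whose sign is opposite to the load on g, and whose third socket {e, f} is free. Choose an upper cell K′ of y whose sign is opposite to the load on g′, and whose third socket {e′, f′} is free. Note that K and K′ have opposite signs. Add wires that impose

m(e) > m(g),  m(g′) > m(e′),  m(f) > m(f′).  (4)

Do the same for z/w, with g = 24 and g′ = 34. For a constraint x/y + z/w < 1 use a sum cell of type "<", interchange upper and lower, and reverse the wires.

**Lemma 4.1** *The assembly has a solution if and only if the ratio system does.*

**Proof:** We apply Lemma 3.2, and discuss only constraints of type ">". The other type is symmetric.

Suppose the assembly has a solution. The wires of Step 1 and (3) show P(K₁) > P(K₂) > … > P(K_{4N}). Assign x any number strictly between P(K_{2N+1}) and P(K_{2N}). For the cells of Step 2, (3) and (4) give

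x/y > P(K)/P(K′) = m(e)m(f) / (m(e′)m(f′)) > m(g)/m(g′) = r.  (5)

Similarly z/w > r′. Since r + r′ > 1 the constraint holds.

Conversely take a solution of the ratio system. For each constraint choose a state of its sum cell with r < x/y and r′ < z/w. For each unknown x choose decreasing values P(K₁), …, P(K_{4N}) close to x. If they are close enough then every pair K, K′ of Step 2 has P(K)/P(K′) > m(g)/m(g′).

It remains to factor the values at the sockets. At each socket not used in Step 2 let both factors be √P. This satisfies the wires of Step 1. For a pair K, K′ of Step 2 choose m(e) slightly above m(g) and m(e′) slightly below m(g′). Then m(f) = P(K)/m(e) exceeds m(f′) = P(K′)/m(e′). So (4) holds. □

**Theorem 4.2** *For every fixed d ≥ 3, deciding whether a tensegrity graph is rigid in ℝ^d is ∃ℝ-complete.*

**Proof:** The assembly and its completion are constructed in polynomial time. So hardness follows from Lemmas 2.2, 3.1, 3.2 and 4.1.

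For membership let R(p) be the rigidity matrix. By Lemma 2.1, T is rigid if and only if there exist p, a proper stress ω, and matrices X, Y such that X R(p) Y is the identity matrix of order dn − d(d+1)/2. This is a polynomial system of polynomial size. □

## 5 Related results

### 5.1 Two kinds of members

**Corollary 5.1** *For every fixed d ≥ 3, Theorem 4.2 holds for graphs with only rods and cables.*

**Proof:** We show how to eliminate one strut uv of T. Add new vertices z₁, …, z_d that form a complete graph K with u and v. For i ≤ d−2 also join z_i to d−1−i other old vertices. Call this graph G⁺. Each of z₁, …, z_{d−1} has exactly d earlier neighbors, and z_d has no neighbor outside K. Obtain T′ by deleting uv, making uz₁, z₁z₂ and z₂v cables, and making the other new edges rods.

Take a realization in general position and let γ be the stress of K. By (a) and (b) the stresses of G⁺ are the sums ω + cγ with ω a stress of G. Counting edges shows G⁺ is infinitesimally rigid exactly when G is. Deleting uv does not change the rank, since γ_{uv} ≠ 0. The stresses of T′ are the sums with ω_{uv} + cγ_{uv} = 0.

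The definition of γ gives γ_{uv}γ_{z₁z₂} = γ_{uz₁}γ_{z₂v}. So if cγ is positive on the three new cables, it is positive on uv, and ω_{uv} < 0. Hence T is rigid if T′ is.

Conversely suppose ω is proper for T. Place z_d inside the simplex on u, v, z₁, …, z_{d−1}. Then γ is positive on every edge of this simplex, which includes uv and the three cables. Taking c = −ω_{uv}/γ_{uv} gives a proper stress of T′. □

**Corollary 5.2** *For d = 3, Theorem 4.2 holds for graphs with only cables and struts.*

**Proof:** We can complete the assembly so every rod lies in a triangle of non-apex vertices. Indeed when a vertex is processed, the earlier vertices induce a connected graph. Enlarge its set of earlier neighbors to size 3, each time adding a vertex adjacent to one already in the set. (If the set is empty start with any vertex.) Let T be this completion.

Obtain T′ as follows. Change every rod to a cable. For each former rod extend such a triangle to a new cell, using two new vertices, one of them the apex. Choose the signs so the load is positive on each former rod of the triangle, and opposite to the label on its other edges. This is possible since any three edge signs on a triangle have the form εs_us_v, with ε their product. Give the two new vertices opposite signs and label the seven new edges according to (ii).

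Suppose T is rigid. The proof of Lemma 3.1 gives a realization with a proper stress that vanishes on the rods. Choose a state for each new cell. Put its new non-apex vertex off the plane of the triangle and place its apex by (2). Adding a small positive multiple of the new loads gives a proper stress. So T′ is rigid.

Conversely take a proper stress of T′ in general position. Subtract a multiple of the stress of each new cell to clear the edges at its apex. By (a) this clears all seven new edges. The sign argument of Lemma 3.1 shows each multiple is the load of a state. So on a cable or strut of T we have only subtracted loads opposite to its label. What remains is a proper stress of T. Hence T is rigid. □

### 5.2 Reinforcement

The reinforcement problem for tensegrity graphs asks for the fewest new cables that make a given graph rigid. In contrast with the grids of [6], this number is hard even to estimate. The next result allows new edges of any kind, including edges parallel to old ones.

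**Corollary 5.3** *Fix d ≥ 3 and 0 < δ < 1. For n-vertex graphs of rods and cables, it is ∃ℝ-hard to distinguish those that are rigid in ℝ^d from those that cannot be made rigid by adding fewer than n^{1−δ} edges.*

**Proof:** Let T be a graph produced by the reduction of Corollary 5.1, with n₀ vertices. Take N = (2n₀)^{⌈1/δ⌉} copies of T and identify their bases. The result has n ≤ Nn₀ vertices, so n^{1−δ} ≤ N/2.

If T is rigid, give every copy the same infinitesimally rigid realization in general position. Two trivial motions that agree on the base are equal. So the union is rigid.

Suppose T is not rigid and add fewer than N/2 edges. Some copy has no new edge at any of its nonbase vertices. In any realization in general position this copy has a nontrivial motion. The base is a simplex of rods, so we can assume the motion vanishes there. Extending it by zero gives a nontrivial motion of the whole framework. □

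### 5.3 Size of realizations

A rigid graph of rods has infinitesimally rigid realizations with integer coordinates bounded by a polynomial in n. Tensegrity graphs behave instead like order types [7].

**Corollary 5.4** *Fix d ≥ 3. For infinitely many n there is a rigid n-vertex tensegrity graph such that every infinitesimally rigid realization in ℤ^d has a coordinate with 2^{Ω(n)} bits.*

**Proof:** Consider the solvable system

x₀ + x₀ < u,  x_i x_i > x_{i+1}u (0 ≤ i < k),  x_k + y > u.

It has the form (1), so our construction gives a rigid graph with O(k) vertices. Every solution has x_k/u < 2^{−2^k}. Let μ be the dependence of the sum cell of the last constraint. In an infinitesimally rigid realization in general position, Lemma 3.1 and (5) show μ has sign pattern ±s and |μ₃| > 2^{2^k}|μ₁|.

Let p be any infinitesimally rigid realization in ℤ^d. Take the entries of μ to be the signed determinants given by Cramer's rule. They are integers. Some μ_w is nonzero, since the edge vectors at the apex span ℝ^d. If μ₁ = 0 then small moves of p_w give μ₁/μ_w either sign. This is impossible, since every nearby realization in general position has sign pattern ±s. Hence |μ₁| ≥ 1, and |μ₃| ≥ 2^{2^k} by continuity. Finally μ₃ is a fixed polynomial of degree d in the coordinates. □

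## 6 Highly connected graphs

The graphs of Section 4 have many small vertex cuts. This section shows that some small cut is unavoidable in a hard instance without rods.

For a weighting ω of the edges, the *Laplacian* L(ω) is the symmetric matrix with entry −ω_{uv} for each edge uv, zero for each pair of nonadjacent vertices, and zero row sums. Thus ω is a stress of p exactly when the coordinates of p lie in the kernel of L(ω). If p affinely spans ℝ^d and the kernel has dimension d+1, the kernel consists of the affine functions of p. In this case we call ω a *full* stress.

A realization is *generic* if its coordinates are algebraically independent. A graph is *globally rigid* if its edge lengths determine each generic realization up to congruence. Complete graphs are examples. We use three known theorems.

(A) Every generic realization of a globally rigid graph on at least d+2 vertices is infinitesimally rigid and has a full stress [8].

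(B) Every d(d+1)-connected graph is globally rigid in ℝ^d [21].

(C) In a 10k-connected graph any k disjoint pairs of vertices can be joined by k disjoint paths [20].

### 6.1 Subdivisions

Let H and T be tensegrity graphs without rods. A *labelled subdivision* of H in T is a subgraph that subdivides H, such that the path replacing each cable contains a cable and the path replacing each strut contains a strut.

The next proof combines two known devices. Step 2 is the transversality argument of Colin de Verdière [4], which Oba and Tanigawa [16] apply to tensegrities. Step 3 adapts the sequential construction of Lovász, Saks and Schrijver [12], which Connelly, Gortler and Theran [5] apply to globally rigid graphs.

**Lemma 6.1** *Suppose H and T have no rods and their underlying graphs are globally rigid. If H is rigid and T contains a labelled subdivision of H then T is rigid.*

**Proof:** Take a generic infinitesimally rigid realization p of H. By (A) we can perturb a proper stress to a proper full stress w.

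*Step 1. Extend w to T.* Consider an edge uv of H and its path. Give the edges e of the path weights ω_e, with the signs of their labels, so that Σ 1/ω_e = 1/w_{uv}. This is possible because some edge of the path has the sign of w_{uv}.

Let x be a vector that satisfies the Laplacian equations at the inner vertices of the path. Then ω_e times the increment of x along e is the same for every e. Summing the increments shows this common value is w_{uv}(x_v − x_u). Hence restriction identifies the kernel for the subdivision with the kernel for H. So p extends to the subdivision with ω a full stress. Each edge vector of the path is a nonzero multiple of p_v − p_u.

Attach the remaining vertices of T one at a time, each by a single edge whose weight ±1 is the sign of its label. Place each at the same point as the vertex it is attached to. This does not change the dimension of the kernel. Give all other edges weight 0. We now have a full stress ω⁰ of (G, p).

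*Step 2. Make the stress proper.* Let U consist of d+1 vertices of H and let R = V − U. No nonzero kernel vector vanishes on U. So the columns of L = L(ω⁰) indexed by R are independent. Since L is symmetric of rank |R|, the principal submatrix L_{RR} is nonsingular. For ω near ω⁰ define

S(ω) = L_{UU} − L_{UR} L_{RR}⁻¹ L_{RU},  where L = L(ω).

This is a symmetric matrix with zero row sums. It vanishes exactly when the kernel of L(ω) has dimension d+1. At ω⁰ its derivative with respect to ω_{uv} is (β_u − β_v)(β_u − β_v)ᵀ, where β_v gives the barycentric coordinates of p_v with respect to U.

The derivatives for the edges of the subdivision span all symmetric matrices with zero row sums. Otherwise a nonzero symmetric d × d matrix Q has (p_u − p_v)ᵀQ(p_u − p_v) = 0 on every edge of H. Then v ↦ Qp_v is a nontrivial motion of H, a contradiction.

Now give each edge of weight 0 a small weight with the sign of its label. By the implicit function theorem a small change on the edges of the subdivision restores S = 0. We get a proper full stress of a realization close to p. Let M₀ be its Laplacian. Since (H, p) is infinitesimally rigid, the new realization has this property:

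(∗) U is affinely independent, and the edge vectors at each vertex of U span ℝ^d.

*Step 3. Make the realization infinitesimally rigid.* By (A) a generic realization of G has a full stress. Let M₁ be its Laplacian. This realization also satisfies (∗). We join M₀ to M₁ by a rational curve.

For M = M₀ or M₁ write A = M_{RR}, and for t ∈ U let b_t be column t of M_{RU}. The vector b_t is supported on the set R_t of neighbors of t in R. We have

M_{st} = b_sᵀ A⁻¹ b_t  (s, t ∈ U).  (6)

The kernel has a basis x^s, s ∈ U, where x^s is the sth unit vector on U and is −A⁻¹b_s on R.

Order U, and let Z_t be the set of vertices of U that precede t and are not adjacent to t. The restrictions to R_t of the vectors A⁻¹b_s, s ∈ Z_t, are linearly independent. Indeed a dependence gives a nonzero kernel vector that vanishes on t and all its neighbors, contradicting (∗).

Using 0 and 1 to mark the data of M₀ and M₁, let A(τ) = (1−τ)A₀ + τA₁. Define the vectors b_t(τ) in order. Start with (1−τ)b_t⁰ + τb_t¹, and project it orthogonally onto the space of vectors supported on R_t and orthogonal to every A(τ)⁻¹b_s(τ), s ∈ Z_t. By the independence just proved, the projection formula makes b_t(τ) a rational function that is defined at τ = 0, 1 and equals b_t⁰, b_t¹ there.

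Use (6) to complete these data to a symmetric matrix M(τ). It has a zero for every pair of nonadjacent vertices. The vectors x^s(τ), defined as above, lie in its kernel. So does h = Σ_s x^s(τ), which is the all-ones vector at τ = 0 and τ = 1. Define

q_v(τ) = (x^s_v(τ)/h_v)_{s∈U},  ω_{uv}(τ) = −h_u h_v M_{uv}(τ).

The points q_v lie in the hyperplane of coordinate sum 1, which we identify with ℝ^d. The equations Mx^s = 0 and Mh = 0 show ω(τ) is a stress of q(τ). It is proper for τ near 0.

The realization q(1) is a nonsingular affine image of a generic one, so (G, q(1)) is infinitesimally rigid. Hence some minor of order dn − d(d+1)/2 of the rigidity matrix is a nonzero rational function of τ. Choose τ near 0 where it does not vanish and apply Lemma 2.1. □

**Lemma 6.2** *Let F be a graph with k edges on a set X of vertices of G. If G is (10k + |X|)-connected then it contains a subdivision of F in which each vertex of X represents itself, and each path has an inner vertex.*

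**Proof:** For each of the 2k ends of edges of F choose a neighbor in G − X. The degrees are large enough to make these neighbors distinct. Apply (C) to G − X. □

### 6.2 Blockers

**Theorem 6.3** *Let d ≥ 3. Every 11(d+2)²-connected tensegrity graph with more than d(d+1) cables and more than d(d+1) struts is rigid in ℝ^d.*

**Proof:** It suffices to prove this after changing every rod to a cable. By symmetry assume there are at least as many cables as struts. Then there are at least 11(d+2)²n/4 cables.

Let H be K_{d+2} with the d+1 edges at one vertex labelled as struts and the others as cables. Placing that vertex inside the simplex of the others shows H is rigid. By (B) and Lemma 6.1 we need only find a labelled subdivision of H.

Some d+1 struts form a star or a matching. Indeed if no vertex meets d+1 struts, Vizing's theorem partitions the struts into d+1 matchings, and one of them has more than d edges.

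Next greedily choose d(d+1)/2 disjoint cables that avoid these struts. Before each choice fewer than (d+1)(d+2) vertices have been used. They meet fewer than (d+1)(d+2)n edges, so another cable is available.

Assign the chosen edges bijectively to the edges of H, respecting labels. Represent the vertices of H by the vertices of the star if we chose a star, and by d+2 unused vertices otherwise. If a chosen edge xy outside the star is assigned to tt′, we require a path from t to x and a path from y to t′. There are at most (d+1)(d+2) required paths, and at most (d+2)² vertices have been specified. Lemma 6.2 supplies the paths. □

Call a graph S without isolated vertices a *blocker* (for dimension d) if no complete graph is rigid when its struts form a copy of S and its other edges are cables. The empty graph is a blocker. Theorem 6.3, applied to large complete graphs, shows a blocker has at most d(d+1) edges. So there are finitely many blockers.

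As an example, K_{d+1} with one edge ab deleted is a blocker. Suppose not and take a proper stress in general position. Every vertex of the convex hull meets a strut. So the hull is the simplex on the vertices of S. Consider the barycentric coordinate belonging to b. It vanishes at a and at the other end of every strut at a. It is positive at the other end of every cable at a. This contradicts equilibrium at a.

Thus d(d+1)/2 − 1 struts do not suffice in Theorem 6.3, however large the connectivity. Also there are arbitrarily large (d(d+1) − 1)-connected graphs that are not rigid even when every edge is a rod [13, 21]. So both bounds of Theorem 6.3 have the right order of magnitude.

**Theorem 6.4** *For every d ≥ 3 there is a number κ(d) with this property. A κ(d)-connected graph of cables and struts is rigid in ℝ^d if and only if neither its struts nor its cables form a blocker.*

**Proof:** Adding cables to a rigid graph keeps it rigid. So its struts do not form a blocker, and by symmetry neither do its cables.

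For the converse take κ(d) ≥ 11(d+2)². By Theorem 6.3 and symmetry we can assume the struts of T form a graph S with at most d(d+1) edges. Since S is not a blocker there is a rigid complete graph H_S of cables and struts whose struts form S. Fix one H_S for each of the finitely many possibilities for S.

Map H_S into T, sending S to the struts of T and the other vertices to distinct new vertices. For large enough κ(d), Lemma 6.2 replaces the cables of H_S by paths. Every edge of these paths has an end outside S, so it is a cable. We get a labelled subdivision of H_S. Hence T is rigid by (B) and Lemma 6.1. □

We have not listed the blockers or bounded κ(d). Still for each fixed d ≥ 3, Theorem 6.4 decides in linear time whether a graph of cables and struts known to be κ(d)-connected is rigid.
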